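# On the non-monotonicity of the r-norm and the price of non-negativity

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Lagrange bound for non-negative rank-$r$ approximation improves on the SVD only because adding a non-negative matrix can decrease the sum of the $r$ largest squared singular values. For non-negative matrices with $n$ rows and at least $n$ columns, the largest possible decrease is shown to be a factor of order $\min\{\sqrt r,n/r\}$. It is determined up to $1+o(1)$ when $r$ and $n/r$ both tend to infinity. In the worst case over all ranks, non-negativity costs a factor of order $n^{1/3}$ in the captured squared Frobenius-norm. Moreover, for every $\varepsilon>0$ and infinitely many $r$, there is a non-negative matrix within relative error $\varepsilon$ of rank $r$ whose non-negative approximations of rank up to $c(\varepsilon)r^2$ all have relative error at least $1-\varepsilon$.**

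## I. INTRODUCTION

A truncated singular value decomposition (SVD) of a non-negative matrix $N$ usually has negative entries. For approximations $M$ of rank at most $r$ that have none, Grussler and Rantzer [8] derived the bound

$$\|N-M\|_F^2\ \ge\ \|N\|_F^2-\|N+D\|_r^2 .\tag{1}$$

Here $D$ is any non-negative matrix and $\|\cdot\|_r^2$ is the sum of the $r$ largest squared singular values. The best $D$ is found by semi-definite programming, while $D=0$ gives the SVD error.

Thus (1) says something new only if *increasing* the entries of a non-negative matrix *decreases* its $r$-norm. This cannot happen for the spectral norm ($r=1$) or for the Frobenius-norm (maximal $r$). How large can the decrease be in between? The example in [8] suggests that it is slight, and that work concludes that the sign constraint appears to have little effect on the error.

We answer this question in Section IV, with the asymptotically exact constant when $r$ and $n/r$ are large. The upper bound rests on a singular value inequality for entry-wise dominated matrices, which also sharpens a recent result on graph spectra (see Section VI). In Section V we turn to the non-convex problem itself and find that its normalized error can be close to one while that of the SVD is close to zero. All extremal matrices are explicit and binary (see Section VIII), and in each case (1) is the certificate.

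## II. PRELIMINARIES

We write $X\in\mathbb R^{n\times m}_{\ge0}$ if $X$ has non-negative entries. The absolute value $|X|$ and the relation $X\le Y$ are entry-wise, whereas $\preceq$ is the semi-definite order. Singular values $\sigma_i(X)$ and eigenvalues $\lambda_i(X)$ of symmetric matrices are listed in non-increasing order. The Euclidean norm of a vector is $\|\cdot\|$, and $\langle X,Y\rangle=\operatorname{trace}(X^TY)$. The $r$-norm satisfies (cf. [8], [9])

$$\|X\|_r:=\Big(\sum_{i=1}^r\sigma_i^2(X)\Big)^{1/2}=\max_{\operatorname{rank}(Y)\le r,\ \|Y\|_F\le1}\langle X,Y\rangle .\tag{2}$$

We use von Neumann's inequality $\langle X,Y\rangle\le\sum_i\sigma_i(X)\sigma_i(Y)$ and its analogue for the eigenvalues of symmetric matrices (cf. [10]). Unless stated otherwise, $1\le r\le n\le m$.

## III. LOW-RANK APPROXIMATION

We say that $M$ *captures* the amount $\|N\|_F^2-\|N-M\|_F^2$ of $N$. The standard SVD-approximation captures $\|N\|_r^2$. For $N\in\mathbb R^{n\times m}_{\ge0}$, define:

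- $\pi_r(N)$, the largest amount captured by a non-negative matrix of rank at most $r$;
- $\varphi_r(N)$, the largest amount captured by a product $LR$ with $L\in\mathbb R_{\ge0}^{n\times r}$ and $R\in\mathbb R_{\ge0}^{r\times m}$;
- $\delta_r(N):=\min_{D\in\mathbb R^{n\times m}_{\ge0}}\|N+D\|_r^2$, the value of the semi-definite program in [8].

*Lemma 1:* Let $N\in\mathbb R^{n\times m}_{\ge0}$. Then

$$\max\Big\{\sigma_1^2(N),\ \frac rn\|N\|_F^2\Big\}\le\varphi_r(N)\le\pi_r(N)\le\delta_r(N)\le\|N\|_r^2 .$$

*Proof:* The first inequality follows by taking either a non-negative leading singular pair (Perron–Frobenius) or the $r$ rows of largest norm. The third is (1): if $M,D\ge0$ and $\operatorname{rank}(M)\le r$, then by (2)

$$2\langle N,M\rangle-\|M\|_F^2\le2\|N+D\|_r\|M\|_F-\|M\|_F^2\le\|N+D\|_r^2 .$$

The other two are immediate. ■

Our question can now be stated as follows.

*Problem 1:* Given $1\le r\le n$, determine

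$$\Gamma(r,n):=\sup\frac{\|N\|_r^2}{\|N+D\|_r^2},$$

where the supremum is over all $m\ge n$ and $N,D\in\mathbb R^{n\times m}_{\ge0}$ with $N\ne0$.

Equivalently, $\Gamma(r,n)$ is the largest factor by which (1) can lower the SVD's estimate of what can be captured.

## IV. MAIN RESULT

*Theorem 1:* Let $1\le r\le n$ and $t:=\min\{\sqrt r,\,n/r\}$. Then

$$t/48\le\Gamma(r,n)\le t,\tag{3}$$

and the lower bound is achieved by binary $n\times n$ matrices $N$ and $D$. Moreover, as $\min\{r,n/r\}\to\infty$,

$$\Gamma(r,n)=(1+o(1))\cdot\begin{cases}\dfrac{\sqrt r}{8}, & n\ge r^{3/2},\\[3mm] \dfrac14\Big(\dfrac rn+\dfrac1{\sqrt r}\Big)^{-1}, & n\le r^{3/2}.\end{cases}\tag{4}$$

The dimension-free part of the upper bound comes from the next inequality. For $r=1$ it reduces to the classical fact that $|B|\le A$ implies $\sigma_1(B)\le\sigma_1(A)$.

*Theorem 2:* Let $A,B\in\mathbb R^{n\times m}$ with $|B|\le A$. Then, for every $r$,

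$$\sum_{i=1}^r\sigma_i^2(B)\ \le\ \sigma_1(A)\sum_{i=1}^r\sigma_i(A).\tag{5}$$

If $A$ and $B$ are symmetric and $\lambda_r(B)>0$, then also

$$\sum_{i=1}^r\lambda_i^2(B)\ \le\ \lambda_1(A)\sum_{i=1}^r\max\{\lambda_i(A),0\}.\tag{6}$$

Both theorems are proved in the appendix. Inequality (5) also shows how a good multiplier works: $\|N+D\|_r$ can be much smaller than $\|N\|_r$ only if $\sigma_1(N+D)$ is much larger than $\sigma_r(N+D)$. In the extremal examples, $D$ cancels the leading singular values of $N$ except for the Perron value.

## V. THE PRICE OF NON-NEGATIVITY

### A. Captured norm

Since $\pi_r\le\delta_r$, the lower bounds of Theorem 1 carry over to the non-convex problem. The upper bounds do not, because there may be a duality gap. A separate argument shows that the worst case over all ranks nevertheless has the same order.

*Theorem 3:* Let $N\in\mathbb R^{n\times m}_{\ge0}$ and $1\le r\le n\le m$. Then

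$$\|N\|_r^2\ \le\ \min\Big\{r,\ \frac nr,\ \sqrt{r+\frac nr}\Big\}\,\varphi_r(N)\ \le\ \Big(n^{1/3}+\frac12\Big)\varphi_r(N).\tag{7}$$

Conversely, as $n\to\infty$ there are non-zero binary $n\times n$ matrices $N$ and ranks $r=(1-o(1))n^{2/3}$ such that

$$\|N\|_r^2\ \ge\ \Big(\frac18-o(1)\Big)n^{1/3}\,\delta_r(N).$$

Hence, over all ranks and all non-negative $n\times n$ matrices, the largest values of $\|N\|_r^2/\delta_r$, $\|N\|_r^2/\pi_r$ and $\|N\|_r^2/\varphi_r$ are all $\Theta(n^{1/3})$. For each individual rank $r\ge\sqrt n$, (3) and (7) place all three between $t/48$ and $\sqrt2\,t$.

### B. Normalized error

A large ratio of captured norms would matter little if the SVD itself were a poor approximation. We therefore also consider matrices that are almost of rank $r$.

*Theorem 4:* Let $q\ge3$ be a prime, $d\ge3$, $n=q^{d^2}$ and $r=q^{2d-1}$. There is a non-zero symmetric binary $n\times n$ matrix $N$ such that

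$$\|N\|_F^2-\|N\|_r^2\le\frac3{q-2}\|N\|_F^2$$

and

$$\delta_s(N)\le\frac6{q-2}\|N\|_F^2\qquad\text{for all } s\le r^2/q^4 .$$

Given $\varepsilon\in(0,1)$, fix a prime $q$ with $6/(q-2)\le\varepsilon^2$ and let $d$ grow. Lemma 1 then gives the following, with $c=q^{-4}$.

*Corollary 1:* For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for infinitely many $r$, some non-zero binary matrix $N$ satisfies

$$\min_{\operatorname{rank}(X)\le r}\frac{\|N-X\|_F}{\|N\|_F}\le\varepsilon,\qquad \min_{M\ge0,\ \operatorname{rank}(M)\le cr^2}\frac{\|N-M\|_F}{\|N\|_F}\ge\sqrt{1-\varepsilon^2}.$$

Only the entries of $M$ are constrained here, not its factors. Thus no rank-independent estimate can turn a small normalized SVD error into a non-trivial error bound for non-negative approximation. This remains so if the rank is allowed to grow from $r$ to any $o(r^2)$.

## VI. OTHER RESULTS

We now compare with the closest earlier work and indicate the ideas taken from it.

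### A. Non-negative low-rank approximation

The bound (1) is extended to general convex constraints in [9]. Both [8] and [9] give conditions under which it is exact, and [13] analyses alternating projections locally. We are not aware of a published worst-case comparison between (1) and the SVD bound. The proof of (7) adapts leverage score sampling [5] so that both factors stay non-negative.

### B. Threshold ranks

The closest relative of Theorem 2 is an inequality of Buhai, Hua, Steurer and Vári-Kakas [4], which builds on [2] and is generalized in [1]. For the normalized adjacency matrix $A$ of a graph, $\theta>0$ and $\tau<\theta^2$, Theorem 1.7 of [4] states that

$$\#\{i:\lambda_i(A)\ge\tau\}\ \ge\ \Big(\frac{\theta^2-\tau}{1-\tau}\Big)^2\,\#\{i:\lambda_i(A)\le-\theta\}.$$

The idea of squaring an embedding by a tensor product comes from this line of work. Our proof chooses the normalization so that the squared matrix is a contraction. For $\tau\ge0$ this removes the square above, as is seen by taking $B=-A$ in the following.

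*Corollary 2:* Let $A,B$ be symmetric with $|B|\le A$ and $\lambda_1(A)=1$. If $0<\theta\le1$ and $0\le\tau<\theta^2$, then

$$\#\{i:\lambda_i(A)>\tau\}\ \ge\ \frac{\theta^2-\tau}{1-\tau}\,\#\{i:\lambda_i(B)\ge\theta\}.$$

*Proof:* Let $k$ and $r$ be the counts on the left and on the right. If $r\ge1$, then (6) gives $r\theta^2\le r\tau+k(1-\tau)$. ■

### C. Majorant problems

Monotonicity under entry-wise domination is known to fail for $L^p$-norms and Schatten norms with non-even exponents (cf. [7], [12]). The use of second and fourth moments in our proof of (4) parallels [7, Proposition 5].

The finite geometries behind our examples are classical: see [11] for the cone and [3] for Hermitian forms. Theorem 4 was prompted by [6], where strongly regular graphs are used to construct non-negative matrices that are almost negative semi-definite.

## VII. DISCUSSION

Our results concern the worst case, so they do not contradict the experiments in [8]. They show that the small effect observed there is a property of the data. They also show that (1) can detect an almost total loss that is invisible in the singular values of $N$.

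Three points remain open.

- For $r$ much smaller than $\sqrt n$, the bounds (3) and (7) do not determine the worst ratio $\|N\|_r^2/\pi_r(N)$.
- For $n<r^{3/2}$, the constant in (4) is attained by rectangular matrices. For square matrices we obtain only the order.
- We do not know whether the exponent two in Corollary 1 is the largest possible.

## VIII. EXAMPLES

Let $q$ be an odd prime and $\psi(a):=e^{2\pi ia/q}$ for $a\in\mathbb F_q$. Let $\mathcal G$ be the additive group of either the symmetric $2\times2$ matrices over $\mathbb F_q$ or the Hermitian $d\times d$ matrices over $\mathbb F_{q^2}$. In both cases $\operatorname{trace}(\xi x)$ is a non-degenerate $\mathbb F_q$-valued bilinear form on $\mathcal G$. For $u:\mathcal G\to\mathbb R$ put

$$C_u:=\big(u(x-y)\big)_{x,y\in\mathcal G},\qquad \hat u(\xi):=\sum_{x\in\mathcal G}u(x)\,\psi(-\operatorname{trace}(\xi x)).$$

The characters of $\mathcal G$ diagonalize $C_u$, so its singular values are the numbers $|\hat u(\xi)|$, $\xi\in\mathcal G$.

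### A. Half of a cone

Take the symmetric case, where $|\mathcal G|=q^3$. Let $\mathcal L$ contain one non-zero vector from each of the $q+1$ lines through the origin of $\mathbb F_q^2$. Each of the $q^2-1$ rank-one elements of $\mathcal G$ is uniquely of the form $avv^T$ with $a\ne0$ and $v\in\mathcal L$.

With $\chi$ the quadratic character, set $g(avv^T):=\chi(a)$ and $g:=0$ elsewhere. Put $h:=|g|$ and define the binary matrices

$$N_q:=\tfrac12(C_h+C_g),\qquad D_q:=\tfrac12(C_h-C_g).$$

*Lemma 2:* The matrix $C_g$ has rank $q^2-1$. The matrix $C_h=N_q+D_q$ has the singular value $q^2-1$ with constant singular vectors, and its other singular values are at most $q+1$.

*Proof:* We have $\hat h(0)=q^2-1$. For $\xi\ne0$ we have $\hat h(\xi)=qz-(q+1)$, where $z\le2$ is the number of $v\in\mathcal L$ with $v^T\xi v=0$. This proves the second claim.

Next, $\hat g(\xi)=\gamma\sum_{v\in\mathcal L}\chi(v^T\xi v)$, where $\gamma$ is a Gauss sum of modulus $\sqrt q$. If $\xi=bww^T$ has rank one, then $q$ terms equal $\chi(b)$ and one is zero, so $|\hat g(\xi)|^2=q^3$. These $q^2-1$ values already exhaust Parseval's identity $\sum_\xi|\hat g(\xi)|^2=q^3(q^2-1)$. Hence $\hat g$ vanishes elsewhere. ■

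For $r=q^2$, the estimates (10) and (11) below give

$$\|N_q\|_r^2\ge\tfrac12\|N_q\|_F^2,\qquad \|N_q+D_q\|_r^2\le\tfrac4{q-1}\|N_q\|_F^2 .\tag{8}$$

For instance, when $q=101$ the normalized SVD error is below $0.71$. Every non-negative matrix of the same rank has normalized error above $0.97$.

### B. Hermitian matrices of corank one

Take the Hermitian case, where $|\mathcal G|=q^{d^2}$, and let $k(x):=\dim\ker x$. The matrix of Theorem 4 is

$$N_{xy}:=\begin{cases}1,&k(x-y)=1,\\0,&\text{otherwise.}\end{cases}$$

With $w(x):=(-q)^{k(x)}$, its low-rank approximation is $-C_w/q$ and the multiplier is $D=C_{w^2}/q^2-N$. The verification is in the appendix.

## IX. CONCLUSION

On non-negative matrices with $n$ rows, the squared $r$-norm fails to be monotone by a factor of order $\min\{\sqrt r,n/r\}$. At $r\approx n^{2/3}$ this failure accounts, up to a constant, for the worst loss in captured norm that non-negativity can cause at any rank. Even matrices that are almost of rank $r$ may have no useful non-negative approximation until the rank reaches the order $r^2$.

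## X. APPENDIX

### A. Proof of Theorem 2

We may assume $1\le r\le\operatorname{rank}(B)$. Let $X=U\Sigma V^T$ be a standard rank-$r$ SVD-approximation of $B$, and let $u_i,v_j\in\mathbb R^r$ be the rows of $U$ and $V$. The row and column norms of $X$ are

$$a_i:=\|\Sigma u_i\|,\qquad b_j:=\|\Sigma v_j\|.$$

With $S:=\|B\|_r^2$ we have $\|a\|^2=\|b\|^2=\langle B,X\rangle=S$. Define

$$Z_{ij}:=\frac{X_{ij}^2}{a_ib_j}.$$

Here and below, terms with $a_ib_j=0$ are read as zero; for these, $X_{ij}=0$.

*The spectral norm of $Z$ is at most one.* By construction $Zb=a$ and $Z^Ta=b$. Since $Z\ge0$, the Cauchy–Schwarz inequality gives, for all $y$ and $z$,

$$|y^TZz|^2\le\Big(\sum_{i,j}Z_{ij}\frac{b_j}{a_i}y_i^2\Big)\Big(\sum_{i,j}Z_{ij}\frac{a_i}{b_j}z_j^2\Big)\le\|y\|^2\|z\|^2 .$$

*The nuclear norm of $Z$ is at most $r$.* Since $X_{ij}=\langle\Sigma u_i,v_j\rangle=\langle u_i,\Sigma v_j\rangle$,

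$$Z_{ij}=\Big\langle\frac{\Sigma u_i}{a_i}\otimes u_i,\ \ v_j\otimes\frac{\Sigma v_j}{b_j}\Big\rangle .$$

Thus $Z=FG^T$ with $\|F\|_F^2\le\sum_i\|u_i\|^2=r$ and likewise $\|G\|_F^2\le r$. Hence $\sum_i\sigma_i(Z)\le r$.

These two facts and von Neumann's inequality yield $\langle A,Z\rangle\le\sum_{i\le r}\sigma_i(A)$. Moreover, $S\le\langle A,|X|\rangle$ and $|X_{ij}|=\sqrt{a_ib_j}\sqrt{Z_{ij}}$. Therefore

$$S^2\le(a^TAb)\,\langle A,Z\rangle\le\sigma_1(A)\,S\,\langle A,Z\rangle,$$

which proves (5).

For (6), form $X=U\Sigma U^T$ from the $r$ largest eigenvalues of $B$ and repeat the argument with $S=\sum_{i\le r}\lambda_i^2(B)$. Now $a=b$, and $Z$ is positive semi-definite by the Schur product theorem. Its eigenvalues lie in $[0,1]$ and sum to at most $r$, so

$$\langle A,Z\rangle\le\sum_{i\le r}\max\{\lambda_i(A),0\}.$$

Finally, $\sigma_1(A)=\lambda_1(A)$ because $A$ is non-negative. ■

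### B. Proof of Theorem 1

*Upper bounds.* Put $A:=N+D$. For vectors $y,z$, the largest eigenvalue of $\frac12(yz^T+zy^T)$ is $\frac12(y^Tz+\|y\|\|z\|)$. Applied to $y=e_1$ and $z=(1,\dots,1)^T$ in $\mathbb R^r$, this turns (5) into

$$\|B\|_r^2\le\frac{1+\sqrt r}2\,\|A\|_r^2\qquad\text{whenever }|B|\le A.\tag{9}$$

The choice $B=N$ gives $\Gamma(r,n)\le\sqrt r$. Also $\|N\|_r^2\le\|A\|_F^2\le\frac nr\|A\|_r^2$. This proves the upper bound in (3).

For (4), take instead $B:=N-D$. Then $|B|\le A$ and $N=\frac12(A+B)$. By the triangle inequality,

$$\|B\|_r^2\le\rho\|A\|_r^2\quad\Longrightarrow\quad\|N\|_r^2\le\tfrac14(1+\sqrt\rho)^2\|A\|_r^2 .$$

Together with (9), this gives $\Gamma(r,n)\le(1+o(1))\sqrt r/8$.

Now let $n\le r^{3/2}$. Put $\mu:=\sigma_r^2(A)$ and $E:=\sum_{i\le r}(\sigma_i^2(A)-\mu)$, so that $\|A\|_r^2=r\mu+E$. The vector $(\sigma_i^2(A))_{i\le n}$ is bounded entry-wise by $\mu(1,\dots,1)$ plus a non-negative vector whose entries sum to $E$. Using $|B|\le A$ and $|BB^T|\le AA^T$, we get

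$$\|B\|_r^2\le\|A\|_F^2\le n\mu+E$$

and

$$\frac{\|B\|_r^2}{\sqrt r}\le\|BB^T\|_F\le\|AA^T\|_F\le\sqrt n\,\mu+E .$$

Adding $r/n$ times the first inequality to the second yields

$$\Big(\frac rn+\frac1{\sqrt r}\Big)\|B\|_r^2\le(r+\sqrt n)\mu+\Big(1+\frac rn\Big)E\le(1+\eta)\|A\|_r^2,$$

where $\eta:=\max\{r^{-1/4},r/n\}\to0$. We may therefore take $\rho=(1+\eta)(r/n+1/\sqrt r)^{-1}$. Since this tends to infinity, the upper bound in (4) follows.

*Lower bound in (4).* Let $q$ be an odd prime with $q^2\le r$, and let $k\le q^3$. Restrict $N_q$, $C_g$ and $C_h$ to the same $k$ rows, obtaining $N'$, $G'$ and $A'$.

Each row of $G'$ has $q^2-1$ entries $\pm1$, half of them positive, and $N'$ is the positive part of $G'$. By Lemma 2, $\operatorname{rank}(G')\le r$. Hence (2) gives

$$\|N'\|_r^2\ge\frac{\langle N',G'\rangle^2}{\|G'\|_F^2}=\frac{k(q^2-1)}4=\frac12\|N'\|_F^2 .\tag{10}$$

Let $J$ denote the all-ones matrix. Lemma 2 implies

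$$C_hC_h^T\preceq\frac{(q^2-1)^2}{q^3}J+(q+1)^2I,$$

and this passes to the principal submatrix $A'A'^T$. Therefore

$$\|A'\|_r^2\le\frac{k(q^2-1)}q+r(q+1)^2 .\tag{11}$$

Dividing (10) by (11), we obtain

$$\frac{\|N'\|_r^2}{\|A'\|_r^2}\ge\frac14\Big(\frac1q+\frac rk\cdot\frac{q+1}{q-1}\Big)^{-1}.$$

Choose $q$ as the largest prime with $q^2\le r$, put $k:=\min\{n,q^3\}$, and pad with zeros if $n>q^3$. The prime number theorem gives $q=(1-o(1))\sqrt r$, and hence

$$\frac rk=(1+o(1))\max\Big\{\frac rn,\frac1{\sqrt r}\Big\}.$$

This proves the lower bound in both cases of (4).

*Lower bound in (3).* If $t<3$, take $D=0$. Otherwise, Bertrand's postulate provides an odd prime $q$ with $t/2<q\le t$. Put $\ell:=\lfloor r/q^2\rfloor\ge1$, so that $r\le2\ell q^2$ and $\ell q^3\le rq\le n$.

Let $N$ and $D$ be the direct sums of $\ell$ copies of $N_q$ and $D_q$, padded with zeros to size $n\times n$. The direct sum of $\ell$ copies of $C_g$ has rank at most $r$. As in (10),

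$$\|N\|_r^2\ge\ell q^3(q^2-1)/4 .$$

By Lemma 2,

$$\|N+D\|_r^2\le\ell(q^2-1)^2+r(q+1)^2\le3\ell q^2(q+1)^2 .$$

The ratio is thus at least $\frac{q(q-1)}{12(q+1)}\ge\frac q{24}\ge\frac t{48}$. ■

### C. Proof of Theorem 3

Write $\varphi:=\varphi_r(N)$. Lemma 1 gives $\|N\|_r^2\le r\varphi$ and $\|N\|_r^2\le\frac nr\varphi$.

For the third bound in (7), note first that every $M=LR$ with non-negative factors of inner dimension $r$ satisfies

$$\langle N,M\rangle\le\sqrt\varphi\,\|M\|_F .\tag{12}$$

Indeed, $2c\langle N,M\rangle-c^2\|M\|_F^2\le\varphi$ for all $c\ge0$.

Let $P$ be the orthogonal projection onto $r$ leading right singular vectors of $N$. Draw a column index $j$ with probability $p_j:=P_{jj}/r$ and set

$$Y:=\frac1{p_j}(Ne_j)(e_j^T|P|).$$

The $j$-th row of $P$ has squared norm $P_{jj}$, and in particular it vanishes when $p_j=0$. Consequently

$$\mathbb E\,Y=N|P|,\qquad \mathbb E\|Y\|_F^2\le r\|N\|_F^2 .$$

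Let $M$ be the average of $r$ independent copies of $Y$. It has non-negative factors of inner dimension $r$. Since $N^TN$ is entry-wise non-negative,

$$\mathbb E\langle N,M\rangle=\langle N^TN,|P|\rangle\ge\langle N^TN,P\rangle=\|N\|_r^2 .$$

By independence, $\|P\|_F^2=r$ and Lemma 1,

$$\mathbb E\|M\|_F^2\le\big\|N|P|\big\|_F^2+\|N\|_F^2\le r\sigma_1^2(N)+\|N\|_F^2\le\Big(r+\frac nr\Big)\varphi .$$

Taking expectations in (12) gives $\|N\|_r^2\le\varphi\sqrt{r+n/r}$.

For the last inequality in (7), put $x:=\min\{r,n/r\}\le\sqrt n$. If $x\le n^{1/3}$, there is nothing to show. Otherwise, since $x+n/x$ decreases on $(0,\sqrt n]$,

$$r+\frac nr=x+\frac nx\le n^{1/3}+n^{2/3}\le\Big(n^{1/3}+\frac12\Big)^2 .$$

For the converse, let $q$ be the largest prime with $q^3\le n$, pad $N_q$ with zeros, and take $r=q^2$. By (8), $\|N\|_r^2\ge\frac{q-1}8\delta_r(N)$, and $q=(1-o(1))n^{1/3}$. ■

### D. Proof of Theorem 4

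We use the notation of Section VIII-B. Probabilities and expectations refer to a uniformly random $x\in\mathcal G$, so that $\|C_u\|_F^2=n^2\,\mathbb E\,u^2$.

Two standard facts are needed (cf. [3]). The norm $z\mapsto z\bar z$ maps $\mathbb F_{q^2}\setminus\{0\}$ onto $\mathbb F_q\setminus\{0\}$ with fibres of size $q+1$. Every Hermitian matrix of corank $k$ is congruent to $I_{d-k}\oplus0$.

*The rank of $C_w$.* The first fact gives $\sum_z\psi(z\bar z)=1-(q+1)=-q$. By the second,

$$\sum_{v\in\mathbb F_{q^2}^d}\psi(v^*xv)=(-q)^{d-k(x)}q^{2k(x)}=(-q)^dw(x).\tag{13}$$

Since $v^*xv=\operatorname{trace}(vv^*x)$, it follows that

$$\hat w(\xi)=n(-q)^{-d}\,\#\{v:vv^*=\xi\}.$$

This count is $1$ for $\xi=0$, it is $q+1$ for exactly $(q^{2d}-1)/(q+1)$ other matrices, and it is zero otherwise. Therefore

$$\operatorname{rank}(C_w)=1+\frac{q^{2d}-1}{q+1}\le r,\qquad \mathbb E\,w^2=q+1-q^{1-2d},\tag{14}$$

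where the second identity is Parseval's.

*The SVD error.* Exactly $q^{(d-j)^2}$ Hermitian matrices vanish on a given $j$-dimensional subspace of $\mathbb F_{q^2}^d$. The number of such subspaces is at most

$$q^{2j(d-j)}\prod_{i\ge1}(1-q^{-2i})^{-1}\le\tfrac87\,q^{2j(d-j)} .$$

A union bound gives $\mathbb P(k\ge j)\le\frac87q^{-j^2}$. Hence

$$\mathbb E\big[w^2\,\mathbf 1_{k\ne1}\big]\le1+\frac87\sum_{j\ge2}q^{2j-j^2}<2.2 .$$

Put $f:=q\,\mathbf 1_{k=1}$, so that $qN=C_f$ and $f+w=w\,\mathbf 1_{k\ne1}$. Together with (14), this yields

$$\|C_f+C_w\|_F^2\le3n^2,\qquad \|C_f\|_F^2\ge(q-2)\,n^2 .\tag{15}$$

Since $\operatorname{rank}(C_w)\le r$, the first claim follows.

*The multiplier.* We have $w^2/q\ge f$ everywhere, so $A:=C_{w^2}/q$ satisfies $A\ge C_f$. Squaring (13) gives

$$\widehat{w^2}(\xi)=n\,q^{-2d}\,\#\{V\in\mathbb F_{q^2}^{d\times2}:VV^*=\xi\}.$$

If $V$ has rank two, then so has $VV^*$. For $\xi\ne0$ this leaves two cases in which there are solutions.

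- If $\xi$ has rank two, all solutions have the same column space as $\xi$. Any two of them therefore differ by a unitary $2\times2$ factor on the right, so their number is $|U_2(q)|=q(q+1)(q^2-1)\le2q^4$.
- If $\xi$ has rank one, every solution has rank one, and both its columns lie in the column space of $\xi$. There are at most $q^4$ such matrices.

Thus $A$ has the singular value $n\,\mathbb E\,w^2/q\le\frac43n$ at $\xi=0$, and all its other singular values are at most $2nq^{3-2d}$. For $s\le r^2/q^4=q^{4d-6}$ we obtain

$$\delta_s(C_f)\le\|A\|_s^2\le\Big(\frac{16}9+4sq^{6-4d}\Big)n^2\le6n^2 .$$

Comparing with (15) and dividing by $q^2$ proves the second claim. ■
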